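# The Price of Fast Opinion Formation with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen game with imperfect information, each agent hears one random neighbor per round. Fotakis, Kandiros, Kontonis and Skoulakis showed that Follow the Leader has logarithmic regret and reaches the equilibrium at rate $\widetilde O(t^{-\min(1/2,\rho)})$, where $\rho$ is the smallest self-confidence of an agent. For small $\rho$ this is very slow. We ask how much extra regret each agent must accept for the network to converge faster.

For linear update rules, with arbitrary memory and time-varying weights, we determine the exact trade-off on undirected networks. It is a curve given by two elliptic integrals. If the leading constant of the regret is optimal, no linear rule improves the exponent of Follow the Leader. Any fixed relative increase in regret raises the exponent to order $\sqrt\rho$. For $\rho<1/2$, exponents approaching $1/2$ cost a factor of exactly $1/(2\sqrt{\rho(1-\rho)})$ in regret. We also find this factor exactly for directed networks, where it is asymptotic to $8/(27\rho)$. Finally, we give a simple nonlinear rule that escapes the trade-off.

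## 1 Introduction

The model of Friedkin and Johnsen [FJ90] explains how disagreement can persist among people who listen to each other. Agent $i$ has an internal opinion $s_i\in[0,1]$ and a self-confidence $\alpha_i\in(0,1]$. She divides her attention among the other agents according to row $i$ of a stochastic matrix $P$. Repeated averaging leads the expressed opinions to the unique solution of

$$x_i^*=\alpha_is_i+(1-\alpha_i)\sum_jp_{ij}x_j^* .$$

Bindel, Kleinberg and Oren [BKO11] studied $x^*$ as the Nash equilibrium of a game with quadratic costs. Fotakis et al. [FKKS] introduced a version of this game in which agents hear only one opinion at a time.

**Definition 1.** *At round $t=1,2,\dots$, each agent $i$ expresses an opinion $x_i(t)$. She then meets agent $j$ with probability $p_{ij}$, independently of all other meetings, and observes $b_i(t)=x_j(t)$. She pays $(1-\alpha_i)(x_i(t)-b_i(t))^2+\alpha_i(x_i(t)-s_i)^2$.*

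They analyzed Follow the Leader (FTL), in which an agent best responds to the average of her past observations. It has regret $O(\log T)$. When everybody uses it, the expected distance from $x^*$ is $\widetilde O(t^{-\min(1/2,\rho)})$, where $\rho=\min_i\alpha_i$.

### 1.1 Motivation and our setting

The two guarantees differ greatly in quality. The regret of FTL is optimal even in its leading constant. The convergence bound, for $\rho=0.01$, asks for about $\varepsilon^{-100}$ rounds to reach error $\varepsilon$. The standard remedy is to multiply the step size by some $k>1$. This raises the exponent to $\min(k\rho,1/2)$, but it also multiplies the worst-case regret by $k$. Since regret is the reason for calling the dynamics rational, that cost matters.

**Question 1.** *Is the exponent $\rho$ forced by the optimal regret of FTL? If so, how much regret does faster convergence cost?*

Consider one agent and drop her index. Write her opinion as $x(t)=\alpha s+(1-\alpha)g_t$, and call $g_t$ her *forecast*. In particular, an agent with $\alpha=1$ always plays her dominant strategy $s$. The cost of round $t$ is $(1-\alpha)^2(g_t-b_t)^2+\alpha(1-\alpha)(b_t-s)^2$. So her regret against the best fixed opinion is $(1-\alpha)^2$ times

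$$\mathrm{Reg}_T=\sum_{t\le T}(g_t-b_t)^2-\min_\theta\sum_{t\le T}(\theta-b_t)^2 .$$

An update rule computes $g_t$ from $\alpha,s,b_1,\dots,b_{t-1}$. It is *linear* if

$$g_t=c_t+\sum_{\tau<t}K_{t\tau}b_\tau ,$$

where the real numbers $c_t$ and $K_{t\tau}$ may depend on $\alpha$ and $s$. It is an *averaging* rule if moreover all $K_{t\tau}\ge0$. Linear rules include FTL, discounted and sliding-window averages, and gradient descent with any predetermined step sizes, momentum or optimism. As in [BKO11], expressed opinions may be any real numbers, so that rules can extrapolate.

**Question 2.** *If a linear rule has $k$ times the regret of FTL, what is its best possible convergence exponent?*

### 1.2 Contribution

We answer Question 2 exactly, for every $k$, on undirected networks. At $k=1$ the answer is $\rho$, so FTL cannot be improved for free. The standard remedy, however, is far from optimal. For $\rho=0.01$ it needs $k=50$ to reach exponent $1/2$. The true price is $k\approx5.03$ on undirected networks and $k\approx29.8$ on directed ones.

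The optimal rules store only two running averages. The lower bounds hold for all linear rules, with no assumption of stationarity, bounded memory or positivity. Averaging rules, the traditional model of opinion formation, obey the directed lower bound even on undirected networks. We also show that linearity is what creates the trade-off: a nonlinear rule has both the optimal regret constant and rate $\widetilde O(t^{-1/2})$.

### 1.3 Related Work

The lower bound of [FKKS] excludes the rate $o(t^{-1-c})$, for every $c>0$, for all rules that do not know $P$. It involves neither $\rho$ nor the size of the regret. Slow convergence of sample averages under strong feedback is also known in macroeconomic learning [MS95, CEJ26] and in Q-learning [Sze97].

In strongly monotone games, Jordan, Lin and Zhou [JLZ23] obtain optimal regret and optimal last-iterate convergence together, up to logarithmic factors. That notion of optimality ignores the leading constant of the regret, which is the quantity that limits the exponent here. Golowich et al. [GPD20] and Cai et al. [CFG+24] prove last-iterate lower bounds for stationary linear methods and for optimistic regularized leaders, respectively. To our knowledge, no earlier result bounds a convergence exponent in terms of the regret constant.

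Our tools have a long history. Potential theory gives the optimal rates of matrix iterations, including the square-root acceleration available for real spectra [DTT98, ASM+20]. Wu et al. [WCJG24] derive such limits from Tannenbaum's conformal solution of the gain-margin problem. These works impose no regret constraint. The view of a worst-case prediction guarantee as an energy bound comes from $H^\infty$ filtering [HSK96]. We also use the lattice factorization of filters [Vai93], and the method of studying triangular operators through the growth of their resolvents [GK70].

## 2 Our Results and Techniques

Fix $\rho\in(0,1/2)$. For larger $\rho$, FTL already has rate $\widetilde O(t^{-1/2})$.

**Definition 2.** *The class $\mathcal D$ consists of all instances $(P,s,\alpha)$ with $p_{ii}=0$ and $\alpha_i\ge\rho$ for all $i$. The class $\mathcal U\subset\mathcal D$ consists of the undirected ones, where $p_{ij}=w_{ij}/\sum_lw_{il}$ for symmetric weights $w_{ij}\ge0$.*

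**Definition 3.** *A rule has* regret factor $k$ *if, for all $\alpha<1$ and all $s$,*
$$\sup_{b\in[0,1]^T}\mathrm{Reg}_T\le (k+o(1))\tfrac14\ln T .$$
*It has* exponent $\gamma$ *on a class if $\mathbf E\|x(t)-x^*\|_\infty=O(t^{-\gamma})$ on each instance of the class when all agents use it. The constant may depend on the instance.*

FTL has regret factor $1$, and no rule has a smaller one [Vov01]. For $k\ge1$, let $\gamma_U(k)$ and $\gamma_D(k)$ be the suprema of the exponents, on $\mathcal U$ and on $\mathcal D$, of linear rules with regret factor $k$. Rules may be tuned to $\rho$, but they know nothing else about the network.

**Theorem 1.** *Let $\beta=1-2\rho$. For $a\in[0,\beta]$ define*
$$L(a)=\int_0^a\sqrt{\frac{a^2-v^2}{\beta^2-v^2}}\,dv,\qquad J(a)=\int_\beta^1\sqrt{\frac{v^2-a^2}{v^2-\beta^2}}\,dv .$$
*Then $\gamma_U(k_a)=\gamma_a$, where*
$$k_a=\frac1{L(a)+J(a)},\qquad \gamma_a=\frac{J(a)}{2(L(a)+J(a))}.$$

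As $a$ goes from $\beta$ to $0$, the point $(k_a,\gamma_a)$ moves continuously from $(1,\rho)$ to $(k_U,1/2)$, where
$$k_U=\frac1{2\sqrt{\rho(1-\rho)}}.$$

**Corollary 1.** *We have $\gamma_U(1)=\rho$, and $\gamma_U(k)=1/2$ if and only if $k\ge k_U$. For $1\le k\le k_U$,*
$$\rho+(k-1)\sqrt{\rho(1-\rho)}\ \le\ \gamma_U(k)\ \le\ k\sqrt{\rho(1-\rho)} .$$

**Theorem 2.** *Let $\psi=\arccos\frac1{2(1-\rho)}$, $\mu=\frac{\pi}{\pi-\psi}$ and $k_D=\frac{\tan(\mu\psi)}{\mu\tan\psi}$. Then $\gamma_D(k)=1/2$ if and only if $k\ge k_D$. For all $k\ge1$,*
$$\min(k\rho,1/2)\le\gamma_D(k)\le \frac{k}{2k_D}.$$
*The same two inequalities hold for the best exponent of averaging rules on $\mathcal U$.*

As $\rho\to0$ we have $\psi=\pi/3-\rho/\sqrt3+O(\rho^2)$, which gives $k_D\sim8/(27\rho)$. For $1<k<k_D$ we determine $\gamma_D(k)$ only up to a constant factor.

The rules behind these theorems keep two averages, $\xi_1/v_1$ and $\xi_2/v_2$, which stand for $v_1^2$ and $v_2^2$ observations. They run FTL on the first average and occasionally mix it with the second. Write $D(z)=\mathrm{diag}(z,1)$.

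**Definition 4.** *A* scheme *consists of a number $q>1$, vectors $u,u'\in\mathbb R^2$, and real $2\times2$ matrices $O_1,\dots,O_N$ of spectral norm less than $1$, with $O_N=uu'^{\top}$. Its polynomial $F$ is defined by*
$$O_ND(z)\cdots O_1D(z)\,u=F(z)\,u .\tag{1}$$
*We require that $|F(q)|>1$, and that $O_jD(q)\cdots O_1D(q)u$ has nonzero first coordinate for $0\le j<N$.*

**Algorithm 1** (Two-average dynamics)

1. Initially $v=u$ and $\xi=su$.
2. In stage $j=1,2,\dots$, the agent does the following.
   - Set $g\leftarrow\xi_1/v_1$ and $\nu\leftarrow v_1^2$.
   - For $\lceil(q^2-1)v_1^2\rceil$ rounds: forecast $g$, observe $b$, and set $\nu\leftarrow\nu+1$ and then $g\leftarrow g+(b-g)/\nu$.
   - Set $v_1\leftarrow qv_1$ and then $\xi_1\leftarrow v_1g$.
   - Mix: $v\leftarrow O_jv$ and $\xi\leftarrow O_j\xi$, with indices modulo $N$.

The vector $v$ does not depend on the observations, so this rule is linear. In Sections 3 and 4 we read its exponent and its regret factor off the polynomial $F$. Designing a rule then becomes an extremal problem for polynomials.

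In Section 5 we show that every linear rule faces the same extremal problem. The growth rate of $\|(I-\lambda K)^{-1}\|$ behaves as a subharmonic function of $\lambda$. Fast convergence makes it small at the eigenvalues of networks. Low regret makes it large at $\lambda=1$ and bounds it everywhere else. The maximum principle turns these facts into a matching lower bound.

Section 6 treats the nonlinear rule.

**Theorem 3.** *There is a rule with opinions in $[0,1]$ such that $\mathrm{Reg}_T\le\frac14\ln T+O_\rho(1)$ and, on every instance in $\mathcal D$ with $n$ agents,*
$$\mathbf E\|x(t)-x^*\|_\infty\le C\,\frac{\sqrt{\ln n}+\ln^2(t+1/\rho)}{\rho\sqrt t},$$
*where $C$ is a universal constant.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Put $B=P\,\mathrm{diag}(1-\alpha_i)$, $b^*=Px^*$ and $\zeta(t)=b(t)-Px(t)$. The $\zeta(t)$ are martingale differences, and
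$$x(t)-x^*=\mathrm{diag}(1-\alpha_i)(g(t)-b^*),\qquad b(t)-b^*=B(g(t)-b^*)+\zeta(t).\tag{2}$$
The eigenvalues of $B$ have modulus at most $1-\rho$. On $\mathcal U$ they are real. Indeed, they are the eigenvalues of $\Lambda^{1/2}(w_{ij})\Lambda^{1/2}$, where $\Lambda=\mathrm{diag}\big((1-\alpha_i)/\sum_lw_{il}\big)$.

## 3 The Convergence Rate of Two-Average Dynamics

Let $\nu_j>0$ be the value of $v_1^2$ at the start of stage $j$. By (1), $\nu_{j+N}=F(q)^2\nu_j$. Hence every round $t$ of stage $j$ satisfies
$$t=\Theta(\nu_j)=\Theta\big(|F(q)|^{2j/N}\big).\tag{3}$$
Over the rounds of stage $j$, with $\nu$ taken after the increment, both $\sum1/\nu$ and $\sum1/(\nu-1)$ equal $2\ln q+O(1/\nu_j)$.

**Lemma 1.** *Let $0<\gamma<1/2$. If $|F(q^{2\lambda-1})|<|F(q)|^{1-2\gamma}$ for every eigenvalue $\lambda$ of $B$, then Algorithm 1 satisfies $\mathbf E\|x(t)-x^*\|_\infty=O(t^{-\gamma})$.*

*Proof.* Constants may depend on the instance and the scheme. Let $e=g-b^*$. By (2), one round acts as
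$$e\leftarrow\Big(I+\frac{B-I}{\nu}\Big)e+\frac\zeta\nu,\qquad \|\zeta\|\le C(1+\|e\|).$$
The sum of $1/\nu$ over a stage is bounded, so $1+\|e\|$ grows by at most a constant factor in a stage. The matrices $I+(B-I)/\nu$ have bounded partial products, and their full product is $q^{2(B-I)}+O(1/\nu_j)$. The noise terms are orthogonal in $L^2$, and $\sum\nu^{-2}=O(1/\nu_j)$. So stage $j$ maps $e$ to $q^{2(B-I)}e$, up to an error of $L^2$ norm $O\big(\nu_j^{-1/2}(1+\|e\|_{L^2})\big)$.

All agents share the same $v$. Collect their vectors $\xi-b_i^*v$ into a pair $(\Xi_1,\Xi_2)\in\mathbb R^n\times\mathbb R^n$, so that $\Xi_1=v_1e$ at the start of a stage. Up to the error above, a stage multiplies $\Xi_1$ by $q^{2B-I}$, leaves $\Xi_2$ unchanged, and then applies $O_j$ to the pair. At the starts of stages, $\|v\|/|v_1|$ takes finitely many values. So errors are amplified by a bounded factor over $N$ stages.

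After $mN$ stages, $v$ and every agent's $\xi$ are multiples of $u$. Let $e_m$ be the value of $e$ at the start of the next stage. Applying (1) with $z=q$ and with $z=q^{2B-I}$ gives
$$\|e_{m+1}-Me_m\|_{L^2}\le C|F(q)|^{-m}(1+\|e_m\|_{L^2}),\qquad M=\frac{F(q^{2B-I})}{F(q)}.$$
The spectral radius of $M$ is below $|F(q)|^{-2\gamma}$, and hence so is its operator norm for a suitable vector norm. Since $2\gamma<1$, the recursion gives $\|e_m\|_{L^2}=O(|F(q)|^{-2\gamma m})$. The same estimates, applied to incomplete stages, extend this bound to the next $N$ stages. Now use (2) and (3). ∎

In the variable $w=2\lambda-1$, eigenvalues with $\operatorname{Re}w\le0$ are harmless, because (1) gives $|F|\le1$ on the unit disc. The other eigenvalues lie in
$$E_U=[0,\beta]\qquad\text{or}\qquad E_D=\{w:\operatorname{Re}w\ge0,\ |w+1|\le2(1-\rho)\},$$
according to the class. So we want $|F(q^w)|$ to be large at $w=1$ and small on these sets. The following functions describe the ideal shape of $\ln|F(q^w)|/(N\ln q)$.

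**Definition 5.** *Let $\mathbb H=\{\operatorname{Re}w>0\}$. A* profile *is a continuous function $H$ on $\overline{\mathbb H}$, subharmonic in $\mathbb H$, such that $0\le H(w)\le\operatorname{Re}w$ and $\operatorname{Re}w-H(w)$ is bounded. It* rests on *an arc $\Gamma$ at* level $\ell$ *if $H=\ell$ on $\Gamma$ and $H$ is harmonic in $\mathbb H\setminus\Gamma$.*

**Lemma 2.** *(a) For $0\le a<\beta$ there is a profile that rests on $[a,\beta]$ at level $L(a)$, is at most $L(a)$ on $E_U$, and has $H(1)=L(a)+J(a)<1$.*

*(b) There is a profile that vanishes on $E_D$, rests on the circular part of the boundary of $E_D$, and has $H(1)=1/k_D<1$.*

**Lemma 3.** *Let $E$ be $E_U$ or $E_D$. Let $H$ be a profile with $H\le\ell$ on $E$ and $\ell<H(1)<1$. For every $0<\gamma<\frac12(1-\ell/H(1))$ there is a scheme with*
$$|F(q)|>q^{NH(1)},\qquad\max_{w\in E}|F(q^w)|<|F(q)|^{1-2\gamma}.\tag{4}$$

These two lemmas are proved in Appendices A and B.

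## 4 The Regret of Two-Average Dynamics

**Lemma 4.** *Algorithm 1 has regret factor $N\ln q/\ln|F(q)|$.*

*Proof.* Fix $\theta\in[0,1]$. For an update $g'=g+(b-g)/\nu$, expanding the squares gives
$$(b-g)^2-(b-\theta)^2=(\nu-1)(g-\theta)^2-\nu(g'-\theta)^2+\frac{(b-g)^2}\nu .\tag{5}$$
Use this identity with $1/2$ in place of $\theta$, and divide by $\nu-1$. Since $(b-\frac12)^2\le\frac14$, we obtain
$$\frac{(b-g)^2}{\nu}\le\frac1{4(\nu-1)}+(g-\tfrac12)^2-(g'-\tfrac12)^2.\tag{6}$$
In passing, summing (5) and (6) with $\nu=t\ge2$ shows that FTL has regret factor $1$.

Let $\Phi_j$ and $\Phi_j'$ be the values of $\|\xi-\theta v\|^2$ at the start of stage $j$ and just before its mixing step. Let $g_j$ and $g_j'$ be the corresponding values of $g$. The final value of $\nu$ in the stage is at least $q^2\nu_j$. By (5) and (6), the regret of stage $j$ against $\theta$ is therefore at most
$$\tfrac12\ln q+O(1/\nu_j)+\Phi_j-\Phi_j'+(g_j-\tfrac12)^2-(g_j'-\tfrac12)^2 .$$
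For an incomplete stage, the same bound holds without the two negative terms.

The mixing matrices are strict contractions, so $\Phi_{j+1}\le(1-\delta)\Phi_j'$ for a fixed $\delta>0$. Also, both $|g_j'-\theta|$ and $|g_{j+1}-\theta|$ are $O\big(\sqrt{\Phi_j'/\nu_j}\big)$. Hence
$$\Phi_{j+1}-\Phi_j'+(g_{j+1}-\tfrac12)^2-(g_j'-\tfrac12)^2\le-\delta\Phi_j'+C\sqrt{\Phi_j'/\nu_j}+C\Phi_j'/\nu_j .$$
For large $j$ the right side is $O(1/\nu_j)$, whatever the value of $\Phi'_j$. The finitely many other stages contribute $O(1)$, uniformly in $b$ and $\theta$.

Since $\sum1/\nu_j<\infty$, the regret up to any round of stage $j$ is at most $\frac j2\ln q+O(1)$. By (3), round $T$ lies in stage $j=\frac{N\ln T}{2\ln|F(q)|}+O(1)$. ∎

**Corollary 2.** *We have $\gamma_U(k_a)\ge\gamma_a$ for all $a\in[0,\beta]$, and $\gamma_D(k_D)\ge1/2$. Averaging rules with regret factor $k$ attain every exponent below $\min(k\rho,1/2)$ on $\mathcal D$.*

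*Proof.* FTL covers the cases $a=\beta$ and $k=1$, by [FKKS, Theorem 1]. Otherwise, apply Lemma 3 to the profiles of Lemma 2. By Lemmas 1 and 4, the resulting rules have exponent $\gamma$ and regret factor $1/H(1)$. This proves the first sentence.

For the second, take $N=1$, any $q>1$, $u=(1,0)^\top$ and $u'=q^{1/k-1}u$. Mixing then leaves $g$ unchanged, so the rule is averaging. Its polynomial is $F(z)=q^{1/k-1}z$, so its regret factor is $k$. Moreover $|F(q^{2\lambda-1})|\le F(q)^{1-2k\rho}$ whenever $|\lambda|\le1-\rho$. ∎

## 5 Lower Bound for Linear Dynamics

Fix a linear rule with regret factor $k$ and exponent $\gamma>0$ on $\mathcal U$. Let $K$ be its infinite, strictly lower triangular weight matrix for $(\alpha,s)=(\rho,1/2)$. For $\lambda\in\mathbb C$ put
$$V_\lambda=(I-\lambda K)^{-1}K=K+\lambda K^2+\cdots .$$
Each entry is a finite sum.

We first show what convergence says about $V_\lambda$. We use Burkholder's inequality [Bur73]: a real martingale that starts at $0$, has differences $d_\tau$ and ends at $M$ satisfies $\mathbf P[(\sum d_\tau^2)^{1/2}>r]\le3\,\mathbf E|M|/r$. For complex martingales it follows with constant $12$.

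**Lemma 5.** *For each $\lambda\in[0,1-\rho)$, row $t$ of $V_\lambda$ has Euclidean norm $O(t^{-\gamma})$. If the rule has exponent $\gamma$ on $\mathcal D$, or is averaging, this holds for each complex $\lambda$ with $|\lambda|<1-\rho$.*

*Proof.* Take $n$ ordinary agents, indexed by $\mathbb Z_n$, with $(\alpha,s)=(\rho,1/2)$. Add two stubborn agents with $\alpha=1$ and internal opinions $0$ and $1$. Ordinary agent $j$ meets $j+l$ with probability $p_l$, for $1\le l<n$. She meets each stubborn agent with probability $p_*=(1-\sum p_l)/2>0$. Stubborn agents meet uniformly random ordinary agents.

For an $n$-th root of unity $\chi$, put $\lambda=(1-\rho)\sum_lp_l\chi^l$. With $n=2$ and $\chi=1$, the instance is undirected and $\lambda$ ranges over $[0,1-\rho)$. With large $n$ and primitive $\chi$, we obtain every $|\lambda|<1-\rho$.

Let $X_t=\sum_j\chi^{-j}x_j(t)$ and $Z_t=\sum_j\chi^{-j}\zeta_j(t)$, summing over ordinary agents. By linearity, $X-\lambda KX-(1-\rho)KZ$ is deterministic. Writing $V=V_\lambda$, we get
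$$(1-\rho)\,\mathbf E\Big|\sum_{\tau<t}V_{t\tau}Z_\tau\Big|=\mathbf E|X_t-\mathbf EX_t|\le2n\,\mathbf E\|x(t)-x^*\|_\infty=O(t^{-\gamma}).$$

Condition on the past and on all meetings of round $\tau$ except that of agent $0$. Her two possible stubborn partners give values of $Z_\tau$ that differ by $1$. So $\mathbf P[|Z_\tau|\ge1/2]\ge p_*$.

Let $\sigma$ be the norm of row $t$, and assume $\sigma>0$. The variable $\sigma^{-2}\sum_\tau|V_{t\tau}|^2\,\mathbf 1[|Z_\tau|\ge1/2]$ lies in $[0,1]$ and has mean at least $p_*$. It therefore exceeds $p_*/2$ with probability at least $p_*/2$. On that event, $\sum_\tau|V_{t\tau}Z_\tau|^2>p_*\sigma^2/8$. Burkholder's inequality gives $\sigma=O(t^{-\gamma})$.

For an averaging rule, $|V_\lambda|\le V_{|\lambda|}$ entrywise, so the real case implies the complex one. ∎

Next we use the regret bound. We need Carleman's inequality: for a strictly triangular $m\times m$ matrix $A$,
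$$\|(I-A)^{-1}\|^2\le\exp(1+\|A\|_F^2).\tag{7}$$
To see this, note that the squared singular values of $I-A$ have product $1$ and sum $m+\|A\|_F^2$. Then apply $x\le e^{x-1}$ to all but the smallest.

For large $T$, let $t_0=\lceil e^{\sqrt{\ln T}}\rceil$, and let $K_T$ be the submatrix of $K$ on the rounds $t_0<t\le T$. By triangularity, the corresponding submatrix of $V_\lambda$ is $(I-\lambda K_T)^{-1}K_T$. Define
$$h_T(w)=\frac{\ln\|(I-\frac{1+w}2K_T)^{-1}\|}{\ln T},\qquad h=\limsup_{T\to\infty}h_T .$$
The inverse is a matrix polynomial in $w$ with unit diagonal. Hence $h_T$ is nonnegative, continuous and subharmonic.

**Lemma 6.** *The functions $h_T$ are uniformly bounded on compact sets. Moreover:*

1. *$h(1)\ge1/2$.*
2. *$h(w)\le\frac k2\max(\operatorname{Re}w,0)$ for every $w$.*
3. *$\gamma\le1/2$, and $h(2\lambda-1)\le1/2-\gamma$ for every $\lambda$ covered by Lemma 5.*

*Proof.* Apply the regret bound to the two sequences $b=(\mathbf 1\pm y)/2$, where $y\in[-1,1]^T$. Averaging the two inequalities cancels the cross terms with the part of $b-g$ that does not depend on $y$. On the first $T$ rounds this gives
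$$\|(I-K)y\|^2\le\min_\theta\|y-\theta\mathbf 1\|^2+R,\qquad R=(k+o(1))\ln T.\tag{8}$$

Let $Q(y)=\|(I-K_T)y\|^2-\|y\|^2$. Taking $\theta=0$ in (8) and rescaling gives $Q(y)\le R\|y\|_\infty^2$ for real $y$. For complex $y$ it follows that
$$Q(y)\le R\big(\|\operatorname{Re}y\|_\infty^2+\|\operatorname{Im}y\|_\infty^2\big).\tag{9}$$
Averaging over real sign vectors gives $\|K_T\|_F^2\le R$. With (7), this proves uniform boundedness.

*Part 1.* In (8), let $y$ be the indicator of $(t_0,T]$ and take $\theta=1$. Then $\|(I-K_T)\mathbf 1\|^2\le t_0+R$. So
$$\|(I-K_T)^{-1}\|^2\ge\frac{T-t_0}{t_0+R}=T^{1-o(1)}.$$

*Part 2.* First let $\operatorname{Re}\lambda<1/2$, and write $V=(I-\lambda K_T)^{-1}K_T$. We test the rule on noise plus $\lambda$ times its own response. Let $\epsilon$ have independent coordinates, uniform on $\{\pm1\pm i\}$, and put $y=\epsilon+\lambda V\epsilon$. Then $K_Ty=V\epsilon$, so
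$$Q(y)=(1-2\operatorname{Re}\lambda)\|V\epsilon\|^2-2\operatorname{Re}\langle V\epsilon,\epsilon\rangle .$$
Since $V$ has trace zero, $\mathbf E\,Q(y)=2(1-2\operatorname{Re}\lambda)\|V\|_F^2$. On the other hand, (9) gives $Q(y)\le2R(1+|\lambda|\,\|V\epsilon\|_\infty)^2$.

By Lemma 5 at $\lambda=0$, the rows of $K_T$ have norm $O(t_0^{-\gamma})$. Since $V=K_T(I+\lambda V)$, the rows of $V$ have norm $O\big(t_0^{-\gamma}(1+\|V\|_F)\big)$. Hoeffding's inequality and a union bound over the rows now give
$$\sqrt{1-2\operatorname{Re}\lambda}\;\|V\|_F\le\sqrt R\,\Big(1+O\big(t_0^{-\gamma}\sqrt{\ln T}\big)(1+\|V\|_F)\Big).$$
As $t_0^{-\gamma}\ln T\to0$, the last term can be absorbed into the left side. We conclude that
$$(1-2\operatorname{Re}\lambda)\|V\|_F^2\le(k+o(1))\ln T.\tag{10}$$
In particular $(I-\lambda K_T)^{-1}=I+\lambda V$ has norm $O(\sqrt{\ln T})$. So $h(w)=0$ when $\operatorname{Re}w<0$.

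Now let $\operatorname{Re}w=\sigma>0$. Put $\lambda=\frac{1+w}2-\sigma$, so that $1-2\operatorname{Re}\lambda=\sigma$. With $V$ as above,
$$I-\tfrac{1+w}2K_T=(I-\lambda K_T)(I-\sigma V).$$
By (7) and (10), $\|(I-\sigma V)^{-1}\|^2\le T^{k\sigma+o(1)}$. Thus $h(w)\le k\sigma/2$.

Finally, let $\operatorname{Re}w=0$. By subharmonicity and the reverse Fatou lemma, $h(w)$ is at most the mean of $h$ over any circle centered at $w$. This mean tends to $0$ with the radius.

*Part 3.* If $\gamma>1/2$, Lemma 5 gives $\|K_T\|_F=O(1)$, and then (7) contradicts Part 1. For $\gamma\le1/2$, Lemma 5 gives
$$\|(I-\lambda K_T)^{-1}\|\le1+O\Big(\sum_{t\le T}t^{-2\gamma}\Big)^{1/2}\le T^{1/2-\gamma+o(1)}.\qquad∎$$

We now compare $h$ with a profile. The facts we use about harmonic measure can be found in [Ran95].

**Lemma 7.** *Let $H$ be a profile from Lemma 2, possibly for a different value of $\rho$, resting on $\Gamma$ at level $\ell$. Suppose that $h\le1/2-\gamma$ at all but finitely many points of $\Gamma$. Then*
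$$1-kH(1)\le\omega\,(1-2\gamma-k\ell),\tag{11}$$
*where $\omega\in(0,1]$ depends only on $\Gamma$.*

*Proof.* Let $\Omega$ be the unbounded component of $\mathbb H\setminus\Gamma$. It contains $1$. For $r>2$, let $\omega_r$ be the harmonic measure of $\Omega\cap\{|w|<r\}$ seen from $1$. The function $h_T-\frac k2H$ is subharmonic in this domain and continuous on its closure. Lemma 6 and the reverse Fatou lemma give
$$\tfrac12-\tfrac k2H(1)\le\int\big(h-\tfrac k2H\big)\,d\omega_r .$$

On the imaginary axis the integrand is at most $0$. On $\Gamma$ it is at most $\frac12-\gamma-\frac k2\ell$, except on a set of harmonic measure zero. On the semicircle $|w|=r$ it is at most the constant $\frac k2\sup(\operatorname{Re}w-H)$.

As $r\to\infty$, the measure of the semicircle tends to $0$, and $\omega_r(\Gamma)$ increases to a limit $\omega\in(0,1]$. ∎

*Proof of Theorem 1.* Corollary 2 gives $\gamma_U(k_a)\ge\gamma_a$. For $a<\beta$, Lemma 6 gives $h\le1/2-\gamma$ on $[a,\beta)$, so (11) applies to the profile of Lemma 2(a). At $k=k_a$ the left side of (11) vanishes. Hence $\gamma\le\frac12(1-k_aL(a))=\gamma_a$.

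A rule with regret factor $1$ also has regret factor $k_a>1$ for every $a<\beta$. Letting $a\to\beta$ gives $\gamma_U(1)\le\rho$. ∎

*Proof of Corollary 1.* By Lemma 6, $\gamma_U\le1/2$, so equality holds for $k\ge k_U$. Every $k\in[1,k_U]$ equals some $k_a$, and
$$\gamma_a=kJ(a)/2\le kJ(0)/2=k\sqrt{\rho(1-\rho)}.$$
This is below $1/2$ when $k<k_U$.

For $a<\beta$, inequality (11) places the whole graph of $\gamma_U$ on or below a line through $(k_a,\gamma_a)$. So this point lies on or above the chord from $(1,\rho)$ to $(k_U,1/2)$. The chord has slope $\frac{J(0)}2\cdot\frac{\beta}{1-J(0)}$. This is at least $J(0)/2$, because $\beta^2+J(0)^2=1$. ∎

*Proof of Theorem 2.* Suppose the rule has exponent $\gamma$ on $\mathcal D$, or is averaging. Take the profile of Lemma 2(b) for some $\rho'\in(\rho,1/2)$. Its arc corresponds to $|\lambda|=1-\rho'$, so Lemmas 5 and 6 give $h\le1/2-\gamma$ on it. Then (11), with $\ell=0$, yields $1-k/k_D(\rho')\le1-2\gamma$. Letting $\rho'\to\rho$ gives $\gamma\le k/(2k_D)$. The remaining claims follow from Corollary 2 and $\gamma\le1/2$. ∎

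## 6 An Update Rule that Escapes the Trade-off

A linear rule must treat a large, persistent drift in the same way as a small fluctuation. A nonlinear rule can keep a slow average and a fast one, and trust the fast one only when the two are far apart. The idea of leaving a baseline gradually, at almost no cost, is known from prediction with experts [EKMW08, KP11].

**Algorithm 2** (Nonlinear update rule)

1. Let $c=1/\rho$ and $m_1=f_1=s$.
2. At round $t$, write $\tau=t+c$ and $r_t=(\ln\tau)^2/\sqrt\tau$.
   - Put $d_t=f_t-m_t$ and $\kappa_t=\min(1,|d_t|/r_t)$.
   - Forecast $g_t=m_t+\kappa_td_t$ and observe $b_t$.
   - Set $m_{t+1}=m_t+(b_t-m_t)/\tau$ and $f_{t+1}=f_t+c(b_t-f_t)/\tau$.

*Proof of Theorem 3.* All updates are convex combinations, so opinions stay in $[0,1]$.

*Regret.* By (5) and (6) with $\nu=\tau$, the forecasts $m_t$ have regret at most $\frac14\ln T+O_\rho(1)$. We show that $g_t$ loses only $O_\rho(1)$ more. Drop the index $t$, and let
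$$\Delta=d_{t+1}-d_t=\frac{(c-1)(b-m)-cd}\tau .$$
Then $|\Delta|\le2c/\tau$, and
$$(g-b)^2-(m-b)^2\le\Big(1-\frac{2c}{c-1}\Big)\kappa d^2-\frac{2\tau}{c-1}\kappa d\Delta .\tag{12}$$

Define
$$\Psi_t(d)=\int_0^{|d|}v\min(1,v/r_t)\,dv,\qquad \Phi_t=\frac{2(\tau-1)}{c-1}\Psi_{t-1}(d_t).$$
Then $\Phi_1=0$ and $\Phi_t\ge0$. We use three estimates.

- $\Psi_t(d)\le\kappa d^2/2$, directly from the definition.
- $\Psi_{t-1}\ge(1-1/\tau)\Psi_t$, because $r_t/r_{t-1}\ge1-1/\tau$.
- $\Psi_t(d+\Delta)\le\Psi_t(d)+\kappa d\Delta+\Delta^2(\kappa+|\Delta|/r_t)$, because $\Psi_t''(v)\le2\min(1,|v|/r_t)$ almost everywhere.

Together they give
$$\Phi_{t+1}-\Phi_t\le\frac{2\kappa d^2}{c-1}+\frac{2\tau}{c-1}\Big(\kappa d\Delta+\Delta^2\big(\kappa+|\Delta|/r_t\big)\Big).$$
Adding (12) and using $c>2$, we get
$$(g-b)^2-(m-b)^2+\Phi_{t+1}-\Phi_t\le\kappa\Big(\frac{16c}\tau-d^2\Big)+\frac{32c^2}{\tau^2r_t}.$$
The first term on the right is positive only if $|d|<4\sqrt{c/\tau}$, and then $\kappa\le4\sqrt c/\ln^2\tau$. So the right side is at most $O_\rho(1/(\tau\ln^2\tau))$, which is summable.

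*Convergence.* Let $e(t)=f(t)-b^*$. By (2),
$$\tau\,e(t+1)=M_t\,(\tau-1)e(t)+c\,\zeta(t)+cB\big(g(t)-f(t)\big),\qquad M_t=\frac{(\tau-c)I+cB}{\tau-1}.$$
The matrices $M_t$ are deterministic and nonnegative, with row sums at most $1$. Also $\|\zeta(t)\|_\infty\le1$ and $\|g(t)-f(t)\|_\infty\le r_t$. Unroll the recursion and apply the Azuma–Hoeffding bound to the coordinates of the noise term. This gives
$$(t+c)\,\mathbf E\|e(t+1)\|_\infty\le c+c\sqrt{2t\ln(2n)}+2c\sqrt t\,\ln^2(t+c).$$
Since $\|x(t)-x^*\|_\infty\le\|e(t)\|_\infty+r_t$, the theorem follows. ∎

## A The Extremal Profiles

*Proof of Lemma 2.* (a) In the open first quadrant let
$$f(v)=\sqrt{\frac{v^2-a^2}{v^2-\beta^2}}=\sqrt{1+\frac{\beta^2-a^2}{v^2-\beta^2}},$$
with the principal root. The radicand has negative imaginary part, so $\operatorname{Re}f>0>\operatorname{Im}f$. The boundary values of $f$ are positive on the positive imaginary axis, on $(0,a)$ and on $(\beta,\infty)$. They are purely imaginary on $(a,\beta)$. The singularity at $\beta$ is integrable.

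Put $H(w)=\operatorname{Re}\int_0^wf$ on the closed quadrant, and extend it by $H(\bar w)=H(w)$. Then $H$ is continuous and vanishes on the imaginary axis. In the quadrant its horizontal derivative is $\operatorname{Re}f>0$, so $H\ge0$. Along the real axis, $H$ increases to $L(a)$ on $[0,a]$, is constant on $[a,\beta]$, and reaches $L(a)+J(a)$ at $1$.

The vertical derivative from above is $-\operatorname{Im}f$. It vanishes on the positive real axis outside $[a,\beta]$, so $H$ is harmonic there by reflection. It is positive on $(a,\beta)$, so $H$ is subharmonic across that segment. The endpoints are removable by continuity. Finally, $f=1+O(|v|^{-2})$ at infinity, so $H-\operatorname{Re}w$ is bounded.

(b) The circle $|w+1|=2(1-\rho)$ meets the imaginary axis at $\pm i\tan\psi$. The map
$$\phi(w)=\frac{w+i\tan\psi}{w-i\tan\psi}$$
sends the part of the axis outside the circle to the ray of argument $0$. It sends the circular arc to the ray of argument $\arg\phi(\beta)=\pi-\psi$. Moreover $\phi(1)=e^{2i\psi}$ and $\psi<\pi/3$. So $\phi$ maps $\mathbb H\setminus E_D$ onto the sector $0<\arg z<\pi-\psi$. It follows that
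$$\Theta=i\mu\tan\psi\cdot\frac{\phi^\mu+1}{\phi^\mu-1}$$
maps $\mathbb H\setminus E_D$ conformally onto $\mathbb H$. We have $\Theta(w)=w+O(1)$ at infinity, and $\Theta(1)=\mu\tan\psi\cot(\mu\psi)=1/k_D$.

Let $H=\operatorname{Re}\Theta$ off $E_D$, and $H=0$ on $E_D$. This function is continuous, nonnegative and harmonic wherever it is positive. Hence it is subharmonic.

In both cases, $H-\operatorname{Re}w$ is bounded, subharmonic in $\mathbb H$, and zero on the imaginary axis. It is not identically zero, because $H$ is constant on $\Gamma$. The maximum principle gives $H<\operatorname{Re}w$ in $\mathbb H$. ∎

## B From Profiles to Update Rules

We use the following form of Siciak's theorem on weighted extremal functions [Sic81; ST97, Appendix B]. Let $\varphi$ be continuous and subharmonic on $\mathbb C$, with $\varphi(z)\le\ln^+|z|$. For every compact set $X$, point $z_0$ and number $c<\varphi(z_0)$, there are $M\ge1$ and a polynomial $G$ of degree at most $M$ such that $|G|\le e^{M\varphi}$ on $X$ and $|G(z_0)|>e^{Mc}$.

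*Proof of Lemma 3.* We first find a polynomial and then realize it by a scheme.

*The polynomial.* Let $\ell'=(1-2\gamma)H(1)$, so that $\ell'>\ell$. For $\varepsilon\in(0,1)$, the function $U=(1-\varepsilon)(\operatorname{Re}w-H)$ is nonnegative and superharmonic. If $\varepsilon$ is small, then $\operatorname{Re}w-U$ is below $\ell'$ on $E$ and above $H(1)$ at $w=1$.

For $\eta>0$, define $\varphi_\eta(z)=0$ for $|z|\le1$, and
$$\varphi_\eta(z)=\max\Big\{0,\ \ln|z|-\eta\,U\Big(\frac2\eta\cdot\frac{z-1}{z+1}\Big)\Big\}\qquad\text{for }|z|>1 .$$
This function is subharmonic outside the unit disc and satisfies $0\le\varphi_\eta\le\ln^+|z|$. It is therefore continuous and subharmonic on $\mathbb C$.

As $\eta\to0$, we have $\frac2\eta\tanh\frac{\eta w}2\to w$ locally uniformly. Hence $\varphi_\eta(e^{\eta w})/\eta\to\operatorname{Re}w-U(w)$ uniformly on $E\cup\{1\}$. Fix a small $\eta$ and put $q=e^\eta$. Then $\varphi_\eta(q)>\eta H(1)$, and $\varphi_\eta(q^w)<\eta\ell'$ for $w\in E$.

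Apply Siciak's theorem with $z_0=q$, $c=\eta H(1)$ and $X=\{|z|\le1\}\cup\{q^w:w\in E\}$. Put $F(z)=G(z)\overline{G(\bar z)}$ and $N=2M$. Then $F$ has real coefficients, $|F|\le1$ on the unit disc, and $|F(q)|>q^{NH(1)}$. Since $E$ is symmetric under conjugation, $|F(q^w)|\le q^{N\ell'}$ on $E$. So $F$ satisfies (4).

*The scheme.* This step is the classical lattice factorization [Vai93]. By the Fejér–Riesz theorem, there is a real polynomial $\widetilde F$ of degree at most $N$ with $|F|^2+|\widetilde F|^2=1$ on the unit circle. Write
$$A(z)=(F(z),\widetilde F(z))^\top=\sum_{j=0}^NA_jz^j .$$
The coefficient of $z^N$ in $A(1/z)^\top A(z)=1$ shows that $A_0\perp A_N$. Choose an orthogonal matrix $R_N$ such that $A_N$ is a multiple of its first column and $A_0$ is a multiple of its second. Then $A(z)=R_ND(z)\widetilde A(z)$, where $\widetilde A$ is a real polynomial vector of degree at most $N-1$ with unit norm on the circle. By induction,
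$$A(z)=R_ND(z)\cdots R_1D(z)\,u$$
for a unit vector $u$.

Take $O_j=R_j$ for $j<N$, and let $u'^\top$ be the first row of $R_N$. Then (1) holds, with matrices of norm $1$. Shrink $u'$ and $O_1,\dots,O_{N-1}$ slightly, so that all norms fall below $1$. The first coordinates in Definition 4 are nonzero polynomials in the entries of $u,O_1,\dots,O_{N-1}$. A small generic perturbation of these entries, with $O_N=uu'^\top$ maintained, makes them all nonzero. The inequalities (4) are strict, so they survive both changes. ∎
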